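# Equivalent Stability Notions and Lyapunov Inequality in Every Moment for Linear Systems with i.i.d. Dynamics: Quadratic Stability with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete-time linear systems with i.i.d. coefficient matrices, Hosoe and Hagiwara proved that asymptotic, exponential and quadratic stability coincide in the second moment. We extend this equivalence to the $p$th moment for every real $p>0$, assuming that the coefficients have a finite $p$th moment and letting the Lyapunov matrix depend on finitely many past samples. With $n$ states and $N$ samples, the best certified decay rate is within the factor $n^{|1/p-1/2|/(N+1)}$ of the true one. This factor is attained whenever $n$ is an $(N+1)$th power. For $p\ne2$, its logarithm is asymptotically optimal as $n\to\infty$, uniformly in $N$. We also characterize stability by a multistep Lyapunov matrix inequality, nonlinear for $p\ne2$, and treat state feedback scheduled on past samples. For dependent processes with bounded conditional moments, the equivalence holds with uniform stability notions and unrestricted memory.

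## I. Introduction

Packet losses, irregular sampling and fluctuating parameters all lead to linear systems with random coefficients. Whether such a system is stable depends on which moment of the state is observed. High moments govern rare large excursions, and for heavy-tailed coefficients only moments of order below two may exist. The theory of quadratic Lyapunov functions, however, has been developed mainly for the second moment. For independent and identically distributed (i.i.d.) coefficients, Hosoe and Hagiwara [1] showed that asymptotic, exponential and quadratic stability in the second moment are equivalent, and that one Lyapunov inequality determines the decay rate.

This paper establishes the equivalence for every $p>0$. Let $\rho_p$ be the decay rate in the $p$th moment. Let $q_{p,N}$ be the best rate certified by $(x^TP_kx)^{p/2}$ when $P_k$ may depend on time and on the last $N$ random samples. For i.i.d. $n\times n$ coefficients with a finite $p$th moment, we prove
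$$
\rho_p\le q_{p,N}\le n^{|1/p-1/2|/(N+1)}\rho_p .
$$
The equivalence in [1] is the case $p=2$, $N=0$. The upper bound is attained when $n$ is an $(N+1)$th power. For $p\neq2$, no fixed memory serves all stable systems, even with $n=2$.

The closest earlier results are the following. The second-moment theory was extended to general processes in [2], and [3] is a recent treatment of covariance dynamics in the i.i.d. case. For other moments, the passage from asymptotic to exponential stability is standard; see, e.g., [4]. Exact algebraic tests are known for even $p$, and for integer $p$ under an invariant cone [5]. Converging bounds based on invariant cones appear in [6].

The converse theorems in [5], [7], [8] produce nonquadratic Lyapunov functions. Morris [8, Lemmas 3.3–3.5] rounds such a function to an ellipsoid, which gives, for $N=0$, the factor $n^{1/p-1/2}$ if $p\le1$ and $\sqrt n$ if $p\ge1$. Our rounding adapts the determinant maximization of Lewis [9], extended to $p<1$ in [10]. Indeed, our upper bound for $N=0$ without inputs also follows by applying Lewis's Euclidean distance estimate to Morris's function.

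Lyapunov matrices with memory were used for arbitrary switching by Lee and Dullerud [11]. In that setting, Ahmadi, Jungers, Parrilo and Roozbehani [12] obtained the factor $n^{1/(2(N+1))}$, which is the limit of ours as $p\to\infty$. Related graph constructions for almost sure stability are studied in [13]. To our knowledge, the quadratic characterization for every finite $p$, its sharp dependence on memory, and the matrix inequality below are new. The main difficulty is that a conditional $p$th moment is not a power of a quadratic form. We overcome it with a concave function of a matrix supermartingale.

Section II defines the systems and stability notions, and Section III proves their equivalence. Section IV derives the Lyapunov inequality, and Section V treats state feedback. Section VI gives the examples that establish sharpness.

Throughout, $p>0$ is fixed and $\theta:=|1/p-1/2|$. The Euclidean norm and its induced norm are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Symmetric matrices are compared in the semidefinite order, ${\bf S}_+^{n\times n}$ is the set of positive definite matrices, and $\|x\|_P:=(x^TPx)^{1/2}$ for $P\ge0$. The standard basis vectors are $e_i$, and $\mathrm e$ is Euler's number. The Lambert function $W$ is the inverse of $t\mapsto t\mathrm e^t$ on $[0,\infty)$.

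## II. Moment Stability of Linear Systems with Stochastic Dynamics

### A. Systems and Assumptions

Let $\xi_0,\xi_1,\ldots$ be random vectors, and let $A_k=A(\xi_k)\in{\bf R}^{n\times n}$ and $B_k=B(\xi_k)\in{\bf R}^{n\times m}$ for Borel maps $A,B$. We study
$$
x_{k+1}=A_kx_k \tag{1}
$$
with deterministic $x_0$. So that they also apply to synthesis, several lemmas are proved for
$$
x_{k+1}=A_kx_k+B_ku_k , \tag{2}
$$
of which (1) is the case $B=0$.

A sequence is *adapted* if its $k$th term is a Borel function of $\xi_0,\ldots,\xi_{k-1}$. Conditional expectation given these vectors is denoted by $E_k$. A *trajectory* is an adapted state sequence satisfying (2) with an adapted input. A *matrix trajectory* $Y=(Y_k)$, with input $(U_k)$, has $n$ trajectories as its columns.

**Assumption 1.** The vectors $\xi_k$ are i.i.d.

**Assumption 2.** There is $M<\infty$ with $E_k[\|A_k\|^p]\le M^p$ for all $k$.

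Under Assumption 1, the second assumption just says $E[\|A_0\|^p]<\infty$. For $p=2$, these are the assumptions of [1].

Relations between random quantities hold almost surely, and $E_k$ is computed with a regular conditional distribution. Suppose that $E_k[f(z)]\le g(z)$ for each fixed vector $z$, where $f,g\ge0$ are continuous in $z$. Taking rational $z$ and using Fatou's lemma, we obtain the inequality for all $z$ simultaneously. We may therefore substitute a $z$ that depends on the past.

### B. Stability Notions

**Definition 1 (Asymptotic Stability).** System (1) is asymptotically stable in the $p$th moment if $\sup_kE[\|x_k\|^p]\to0$ as $x_0\to0$, and $E[\|x_k\|^p]\to0$ as $k\to\infty$ for every $x_0$.

**Definition 2 (Exponential Stability).** Let $\rho_p$ be the infimum of all $\lambda>0$ for which some $a>0$ satisfies
$$
E[\|x_k\|^p]^{1/p}\le a\lambda^k\|x_0\|\qquad(\forall k,\ \forall x_0). \tag{3}
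$$
System (1) is exponentially stable in the $p$th moment if $\rho_p<1$.

Under Assumption 1, $\rho_p$ is also known as the $p$-radius.

**Definition 3 (Quadratic Stability).** A *Lyapunov sequence with rate $\lambda>0$* is an adapted sequence of symmetric matrices with $c_1I\le P_k\le c_2I$, for constants $c_1,c_2>0$, such that
$$
E_k\big[\|A_kx\|_{P_{k+1}}^p\big]\le\lambda^p\|x\|_{P_k}^p\qquad(\forall k,\ \forall x). \tag{4}
$$
It has *memory $N$* if $P_k$ depends only on $k$ and on the $\xi_j$ with $k-N\le j<k$. Let $q_{p,N}$ be the infimum of the rates achievable with memory $N$. System (1) is quadratically stable in the $p$th moment with memory $N$ if $q_{p,N}<1$.

Our constructions have a special form. With $L=N+1$, a sequence with memory $N$ is *cyclic* if
$$
P_{jL+i}=\Pi_i(\xi_{jL},\ldots,\xi_{jL+i-1})\qquad(0\le i\le N)
$$
for maps $\Pi_i$ that do not depend on $j$. A cyclic sequence with memory $0$ is a constant matrix. For a constant matrix and $p=2$, (4) with $\lambda<1$ is equivalent to quadratic stability as defined in [1].

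## III. Equivalence of the Stability Notions in Every Moment

The following theorem is the main result.

**Theorem 1.** Let $p>0$, and let Assumptions 1 and 2 hold. For every $N\ge0$ and every $\mu>n^{\theta/(N+1)}\rho_p$, there is a cyclic Lyapunov sequence with memory $N$ and rate $\mu$. Moreover,
$$
\rho_p\le q_{p,N}\le n^{\theta/(N+1)}\rho_p, \tag{5}
$$
and these properties of (1) are equivalent:

1. asymptotic stability in the $p$th moment;
2. exponential stability in the $p$th moment;
3. quadratic stability in the $p$th moment with some finite memory.

Any $N$ with $n^\theta\rho_p^{N+1}<1$ can be used in 3).

The next theorem, proved in Section VI, shows that (5) is sharp even though $q_{p,N}$ allows arbitrary dependence on time.

**Theorem 2.** Let $p\ne2$ and $N\ge0$.

a) If $n=d^{N+1}$ for an integer $d\ge2$, there is a system with finitely valued i.i.d. $\xi_k$ such that $\rho_p=1$ and $q_{p,N}=n^{\theta/(N+1)}$.

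b) For every $n\ge2$, there is a system with finitely valued i.i.d. $\xi_k$ such that $\rho_p=1$ and
$$
\log q_{p,N}\ge\frac{W\big((n^{p\theta}-1)/\mathrm e\big)}{p(N+1)}>0 .
$$

Since $W(t)\sim\log t$ as $t\to\infty$, the worst value of $\log(q_{p,N}/\rho_p)$ is $(1-o(1))\,\theta\log n/(N+1)$ as $n\to\infty$, uniformly in $N$. Multiplying the coefficients in b) by a constant slightly below one gives an exponentially stable system that is not quadratically stable with memory $N$.

### A. From Asymptotic to Exponential Stability

This step is the usual restart argument.

**Lemma 1.** Let Assumption 1 hold. Suppose that every $x_0$ starts a trajectory of (2) for which $E[\|x_k\|^p]$ is finite for all $k$ and tends to zero. Then, for some $a>0$ and $\lambda<1$, every $x_0$ starts a trajectory satisfying (3).

*Proof.* The trajectories from $e_1,\ldots,e_n$ form a matrix trajectory with $Y_0=I$. Choose $T\ge1$ with $E[\|Y_T\|^p]\le1/2$, and apply
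$$
u_{jT+i}=U_i(\xi_{jT},\ldots,\xi_{jT+i-1})\,x_{jT}\qquad(0\le i<T).
$$
Assumption 1 gives $E[\|x_{jT+i}\|^p]\le2^{-j}E[\|Y_i\|^p]\|x_0\|^p$, which implies (3) with $\lambda=2^{-1/(pT)}$. ∎

### B. From Exponential to Quadratic Stability

We first build quadratic forms in the initial coordinates of a matrix trajectory. We then choose that trajectory so as to obtain the sharp constant, and finally transfer the forms to the current state.

For $n\times n$ matrices $Y$ and $G\ge0$, define
$$
\Gamma(Y):=\|Y\|_F^{p-2}Y^TY,\qquad
R(G):=\begin{cases}(\operatorname{tr}G)^{2/p-1}G&(p<2),\\ G^{2/p}&(p\ge2),\end{cases}
$$
with $\Gamma(0):=0$. Put $\beta:=\max\{1,n^{1-p/2}\}$. Then
$$
\operatorname{tr}\Gamma(Y)=\|Y\|_F^p,\qquad R(I)=\beta^{2/p}I,\qquad R(G)\le(\operatorname{tr}G)^{2/p}I .
$$

**Lemma 2.** For each $z$, the function $h_z(G):=\|z\|_{R(G)}^p$ on $G\ge0$ is continuous, homogeneous of degree one, concave, superadditive and nondecreasing. It satisfies $h_z(\Gamma(Y))\ge\|Yz\|^p$.

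*Proof.* Continuity and homogeneity are clear. For a nonnegative homogeneous function, concavity and superadditivity are equivalent and imply monotonicity.

If $p<2$, then $h_z(G)=(\operatorname{tr}G)^{1-p/2}(z^TGz)^{p/2}$. This is a weighted geometric mean of nonnegative linear functions, so it is concave. Substitution gives $h_z(\Gamma(Y))=\|Yz\|^p$.

Let $p\ge2$ and $z\neq0$. The map $G\mapsto G^{2/p}$ is concave in the semidefinite order [14, Ch. V], so $\{h_z\ge1\}$ is convex. For $G_1,G_2>0$, this set contains $G_i/h_z(G_i)$, and hence their convex combination $(G_1+G_2)/(h_z(G_1)+h_z(G_2))$. This proves superadditivity, which extends to singular matrices by continuity. Finally, each eigenvalue $t$ of $Y^TY$ satisfies $t\le\|Y\|_F^2$, so $(\|Y\|_F^{p-2}t)^{2/p}\ge t$. Thus $R(\Gamma(Y))\ge Y^TY$. ∎

Fix $\lambda>0$ and write $\int f:=\sum_{k\ge0}\lambda^{-pk}E[f_k]$. This is an integral with respect to a positive measure. For a matrix trajectory with $\int\|Y\|_F^p<\infty$, set
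$$
G_k:=\sum_{j\ge0}\lambda^{-pj}E_k[\Gamma(Y_{k+j})],\qquad R_k:=R(G_k). \tag{6}
$$
We have $E_k[G_{k+1}]\le\lambda^pG_k$. Jensen's inequality and Lemma 2 therefore give
$$
E_k\big[\|z\|_{R_{k+1}}^p\big]\le h_z(E_k[G_{k+1}])\le\lambda^p\|z\|_{R_k}^p, \tag{7}
$$
$$
\|z\|_{R_k}^p\ge\sum_{j\ge0}\lambda^{-pj}h_z\big(E_k[\Gamma(Y_{k+j})]\big)\ge\sum_{j\ge0}\lambda^{-pj}E_k[\|Y_{k+j}z\|^p]. \tag{8}
$$

Let $V(x)$ be the infimum of $\int\|y\|^p$ over trajectories $y$ with $y_0=x$. Define
$$
\kappa:=\begin{cases}n^\theta&\text{if }p\ge1\text{ or }B=0,\\ \mathrm e^{1/p}n^\theta&\text{otherwise.}\end{cases} \tag{9}
$$
The next lemma applies Lewis's extremal argument [9] to the linear space of trajectories.

**Lemma 3.** Suppose that $V$ is finite everywhere, and let $C>\kappa$. There are $P\in{\bf S}_+^{n\times n}$ and a matrix trajectory with $\int\|Y\|_F^p<\infty$ and $Y_0$ invertible such that
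$$
\|x\|_P^p\le V(x)\quad(\forall x),\qquad R_0\le C^2Y_0^TPY_0 .
$$

*Proof.* Let $D$ be the supremum of $|\det Y_0|$ over matrix trajectories with $\int\|Y\|_F^p=n$. It is positive because $V$ is finite, and finite because $\|Y_0\|_F^p\le n$. By scaling, every matrix trajectory satisfies
$$
\int\|Y\|_F^p\ge n\big(|\det Y_0|/D\big)^{p/n}. \tag{10}
$$
Take a maximizing sequence and suppress its index. Put $\omega:=\|Y\|_F$ and $\tau:=(|\det Y_0|/D)^{p/n}$, so that $\tau\to1$ and $\operatorname{tr}G_0=\int\omega^p=n$. For a unit vector $z$, put $\alpha:=\|Yz\|/\omega\in[0,1]$, with $\alpha=0$ where $\omega=0$. Then $z^TG_0z=\int\omega^p\alpha^2$. The constants in the $O$-terms below depend only on $n$ and $p$.

*Step 1: $G_0\to I$.* Apply (10) to $Y(I+(\sqrt{1+t}-1)zz^T)$ with $0<t<1$. This gives
$$
n\tau(1+t)^{p/(2n)}\le\int\omega^p(1+t\alpha^2)^{p/2}\le n+\tfrac p2\,t\,z^TG_0z+O(t^2).
$$
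Pass to the limit along the sequence, and then let $t\to0$. The smallest eigenvalue of $G_0$ has lower limit at least one. Since $\operatorname{tr}G_0=n$, we get $G_0\to I$.

*Step 2: a lower bound for $V$.* Put $c:=\beta/\kappa^p$. Thus $c=n^{-p\theta}$ for $p\ge2$, $c=1/\mathrm e$ in the second case of (9), and $c=1$ otherwise. For each member of the sequence, choose any unit vector $z$ and any trajectory $y$ with $y_0=Y_0z$. We claim that $J:=\int\|y\|^p$ satisfies $\liminf J\ge c$. As $c\le1$, it suffices to consider subsequences with $J\le1$.

For $t>0$, the matrix trajectory $Y+tyz^T$ starts at $Y_0(I+tzz^T)$. Hence (10) gives
$$
n\tau(1+t)^{p/n}\le\int\|Y+tyz^T\|_F^p . \tag{11}
$$

Suppose that $p>1$, and let $p'=p/(p-1)$. The first-order Taylor remainder of $\|Y+\Delta\|_F^p$ is $O(\|\Delta\|_F^p)$ if $p\le2$, and $O(\omega^{p-2}\|\Delta\|_F^2+\|\Delta\|_F^p)$ if $p>2$. For $\Delta=tyz^T$, the linear term is at most $pt\,\omega^{p-1}\alpha\|y\|$. For $t<1$, Hölder's inequality bounds the right side of (11) by
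$$
n+pt\,J^{1/p}\Big(\int\omega^p\alpha^{p'}\Big)^{1/p'}+O(t^{\min\{p,2\}}).
$$
The factor $(\int\omega^p\alpha^{p'})^{1/p'}$ is at most $(z^TG_0z)^{1/p'}$ if $p\le2$, because $p'\ge2$. If $p\ge2$, it is at most $n^\theta(z^TG_0z)^{1/2}$ by Hölder's inequality. Passing to the limit with Step 1, and then letting $t\to0$, proves the claim.

Suppose that $p\le1$. The right side of (11) is then at most $n+t^pJ$, so
$$
\liminf J\ge\frac{n((1+t)^{p/n}-1)}{t^p}\ge\frac{p\log(1+t)}{t^p}.
$$
For $p=1$, letting $t\to0$ gives the bound $1$. For $p<1$, taking $t=\mathrm e^{1/p}$ gives $1/\mathrm e$. If $B=0$, then necessarily $y=Yz$, and $J=\int\omega^p\alpha^p\ge z^TG_0z\to1$. The claim holds in all cases.

*Step 3: choice of $P$.* Take $c'<c$ with $C^pc'>\beta$. By Steps 1 and 2 and homogeneity of $V$, a sufficiently late member of the sequence has $Y_0$ invertible and satisfies
$$
V(Y_0z)\ge c'\|z\|^p\quad(\forall z),\qquad R(G_0)\le C^2(c')^{2/p}I .
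$$
Define $P$ by $Y_0^TPY_0=(c')^{2/p}I$. ∎

The matrices $Y_k$ may be singular and the $R_k$ unbounded. The next lemma nevertheless yields uniformly bounded forms in the current state.

**Lemma 4.** Let Assumption 2 hold. Let $L\ge1$, $C\ge1$, $P\in{\bf S}_+^{n\times n}$ and $\mu>C^{1/L}\lambda$. Suppose that $Y$ is a matrix trajectory with $Y_0$ invertible, and that adapted matrices $R_k$ satisfy $E_k[\|z\|_{R_{k+1}}^p]\le\lambda^p\|z\|_{R_k}^p$ for all $z$, as well as
$$
R_k\ge Y_k^TPY_k\quad(0\le k\le L),\qquad R_0\le C^2Y_0^TPY_0 . \tag{12}
$$
Then there are adapted $P_0,\ldots,P_L$ and $F_0,\ldots,F_{L-1}$ with $P_0=P_L=P$ and
$$
E_k\big[\|(A_k+B_kF_k)x\|_{P_{k+1}}^p\big]\le\mu^p\|x\|_{P_k}^p\qquad(\forall x). \tag{13}
$$
They satisfy $c_1I\le P_k\le c_2I$ for positive constants depending only on $p,L,C,P,M,\lambda,\mu$.

*Proof.* For $0<\epsilon<1$, put $w_k:=\epsilon^{-(L+1-k)}$ and define $Q_k\ge0$ by
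$$
\|x\|_{Q_k}^2:=\min_z\big\{\|z\|_{R_k}^2+w_k^2\|x-Y_kz\|_P^2\big\}.
$$
A minimizer is $z=X_kx$, where $X_k:=w_k^2(R_k+w_k^2Y_k^TPY_k)^\dagger Y_k^TP$ and $\dagger$ denotes the Moore–Penrose inverse. Both $X_k$ and $Q_k$ are adapted.

Testing $z=0$ gives $Q_k\le w_k^2P$, and testing $z=Y_0^{-1}x$ gives $Q_0\le C^2P$. From now on, let $z=X_kx$ and $r=x-Y_kz$. By (12) and the Cauchy–Schwarz inequality,
$$
\|x\|_P\le\|z\|_{R_k}+\|r\|_P\le(1+\epsilon^2)^{1/2}\|x\|_{Q_k}.
$$
Thus $Q_k\ge P/(1+\epsilon^2)$.

Set $F_k:=U_kX_k$. Then $(A_k+B_kF_k)x=Y_{k+1}z+A_kr$, so
$$
\|(A_k+B_kF_k)x\|_{Q_{k+1}}\le\|z\|_{R_{k+1}}+\epsilon w_k\|A_kr\|_P .
$$
Let $M':=M(\|P\|\|P^{-1}\|)^{1/2}$. The conditional $L^p$ (quasi-)norms of the two terms on the right are at most $\lambda\|x\|_{Q_k}$ and $\epsilon M'\|x\|_{Q_k}$. Hence the $Q_k$ satisfy (13) with $\mu$ replaced by
$$
\lambda_\epsilon:=\big(\lambda^s+(\epsilon M')^s\big)^{1/s},\qquad s:=\min\{p,1\}.
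$$

Choose $\epsilon$ so small that $(\mu/\lambda_\epsilon)^{2L}\ge C^2(1+\epsilon^2)$. The matrices $\hat P_k:=C^{-2}(\mu/\lambda_\epsilon)^{2k}Q_k$ satisfy (13), and $\hat P_0\le P\le\hat P_L$. Replacing both $\hat P_0$ and $\hat P_L$ by $P$ preserves (13). The bounds on $Q_k$ provide $c_1$ and $c_2$. ∎

**Proposition 1.** Let Assumptions 1 and 2 hold, let $V$ be finite for the given $\lambda$, and let $\mu>\kappa^{1/(N+1)}\lambda$. There are cyclic sequences $(P_k)$ and $(F_k)$ with memory $N$ such that (13) and $c_1I\le P_k\le c_2I$ hold for all $k$, with $c_1,c_2>0$.

*Proof.* Put $L=N+1$, choose $C>\kappa$ with $C^{1/L}\lambda<\mu$, and take $P$ and $Y$ from Lemma 3. Freeze $\xi_0,\ldots,\xi_{k-1}$. By Assumption 1 and Fubini's theorem, for almost every frozen value, $(Y_{k+j})_{j\ge0}$ is a matrix trajectory driven by a copy of the original process. Hence (8) gives
$$
\|z\|_{R_k}^p\ge V(Y_kz)\ge\|Y_kz\|_P^p\qquad(\forall z).
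$$
Thus (7) and (12) hold, and Lemma 4 applies. Use the resulting maps again on each block $\xi_{jL},\ldots,\xi_{jL+L-1}$. The blocks fit together because $P_0=P_L=P$, and (13) holds on each of them by Assumption 1. ∎

*Proof of Theorem 1.* Choose $\lambda>\rho_p$ with $n^{\theta/(N+1)}\lambda<\mu$. Then $V$ is finite for $B=0$, and Proposition 1 provides the cyclic Lyapunov sequence. Conversely, iterating (4) gives (3) with $a=(c_2/c_1)^{1/2}$. This proves (5).

2⇔3: This follows from (5), as does the stated choice of $N$.

2⇒1: This is immediate from (3).

1⇒2: The $p$th moments are finite by Assumption 2, so Lemma 1 applies with $B=0$. ∎

### C. Extension to Dependent Processes

Independence was used to obtain the sharp constant and the finite memory. The equivalence itself survives without it, which extends the second-moment characterization of [2] to all moments. Put
$$
\Phi_{k,j}:=A_{k+j-1}\cdots A_k,\qquad \varphi_j:=\sup_k\ \operatorname{ess\,sup}E_k[\|\Phi_{k,j}\|^p],
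$$
with $\Phi_{k,0}=I$.

**Theorem 3.** Let $p>0$, and let $\xi$ be any process for which Assumption 2 holds. These properties are equivalent:

1. $\varphi_j\to0$ (uniform asymptotic stability);
2. $\varphi_j\le a^p\lambda^{pj}$ for all $j$, with some $a>0$ and $\lambda\in(0,1)$ (uniform exponential stability);
3. there is a Lyapunov sequence with rate below one, possibly depending on the whole past.

The infima of the rates in 2) and 3) coincide.

*Proof.* 1⇔2: The tower property gives $\varphi_{i+j}\le\varphi_i\varphi_j$, and $\varphi_1\le M^p$. A finite submultiplicative sequence that tends to zero decays exponentially. The converse is clear.

3⇒2: Iterate (4) from time $k$ with $x=e_1,\ldots,e_n$. This gives 2) with the same rate.

2⇒3: Suppose that 2) holds with rate $\lambda_0$, and let $\lambda_0<\lambda<\mu$. The proofs of (7), (8) and Lemma 4 use neither independence nor that $R_0$ is deterministic. They therefore apply from any starting time $t$, with $E_{t+k}$ in place of $E_k$.

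Take $B=0$, $P=I$ and $Y_k=\Phi_{t,k}$. The first term in (8) gives $R_k\ge Y_k^TY_k$. Also,
$$
\operatorname{tr}G_0\le\frac{n^{p/2}a^p}{1-(\lambda_0/\lambda)^p}=:C^p,
$$
so $R_0\le C^2I$ for every $t$. Choose $L$ with $C^{1/L}\lambda<\mu$, and apply Lemma 4 at $t=0,L,2L,\ldots$. Every block starts and ends with $I$, and all blocks have the same constants $c_1,c_2$. Together they form a Lyapunov sequence with rate $\mu$. ∎

## IV. Stability Analysis Based on a Lyapunov Inequality

### A. Lyapunov Inequality for the $p$th Moment

For $p\ne2$, condition (4) is not a matrix inequality. We now return to the i.i.d. case and give a condition that is. For $L\ge1$ and $P\in{\bf S}_+^{n\times n}$, put
$$
\Phi:=A_{L-1}\cdots A_0,\qquad \omega_P:=\operatorname{tr}(P^{-1}\Phi^TP\Phi)^{1/2},\qquad \mathcal L(P):=E\big[\omega_P^{p-2}\,\Phi^TP\Phi\big],
$$
where the integrand is zero when $\Phi=0$. The Lyapunov inequality is
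$$
\beta\,\mathcal L(P)\le\lambda^{pL}P,\qquad \beta=\max\{1,n^{1-p/2}\}. \tag{14}
$$

**Theorem 4.** Let $p>0$, $L\ge1$ and $\lambda>0$, and let Assumptions 1 and 2 hold.

a) If (14) has a solution $P\in{\bf S}_+^{n\times n}$, then $\rho_p\le\lambda$.

b) If $\lambda>n^{\theta/L}\rho_p$, then (14) has such a solution.

c) For every $n,p,L$, the factor $n^{\theta/L}$ in b) is the smallest possible.

In particular, (1) is exponentially stable in the $p$th moment if and only if $\beta\mathcal L(P)<P$ for some $L$ and some $P\in{\bf S}_+^{n\times n}$.

*Proof.* a) For $Y:=P^{1/2}\Phi P^{-1/2}$, inequality (14) reads $\beta E[\Gamma(Y)]\le\lambda^{pL}I$. Lemma 2 gives $E[\|Yz\|^p]\le h_z(E[\Gamma(Y)])\le\lambda^{pL}\|z\|^p$. Equivalently,
$$
E[\|\Phi x\|_P^p]\le\lambda^{pL}\|x\|_P^p . \tag{15}
$$
Iterating over blocks, and using Assumption 2 within a block, gives $\rho_p\le\lambda$.

b) Put $r:=n^{-\theta/L}\lambda>\rho_p$, and suppose that (14) has no solution. Then $\Phi$ is not almost surely zero, so $\operatorname{tr}\mathcal L(P)>0$. The map $\mathcal L$ is continuous by dominated convergence. For $0<\epsilon<1/n$, the map
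$$
P\mapsto(1-n\epsilon)\frac{\mathcal L(P)}{\operatorname{tr}\mathcal L(P)}+\epsilon I
$$
preserves the compact convex set $\{P\ge\epsilon I,\ \operatorname{tr}P=1\}$. Brouwer's theorem gives $P$ in this set and $\nu>0$ with
$$
P=\epsilon I+\nu^{-1}\mathcal L(P). \tag{16}
$$
Since $\mathcal L(P)\le\nu P$ and (14) fails, we have $\beta\nu>n^{p\theta}r^{pL}$. We claim that, with $s:=\min\{p,2\}$,
$$
\|x\|_P^s\le\epsilon^{s/2}\|x\|^s+r^{-sL}E[\|\Phi x\|_P^p]^{s/p}. \tag{17}
$$

Let $p\le2$, so that $\nu>r^{pL}$. From $\|\Phi x\|_P\le\omega_P\|x\|_P$ we get
$$
x^T\mathcal L(P)x\le\|x\|_P^{2-p}E[\|\Phi x\|_P^p].
$$
For $x\ne0$, insert this into (16) and multiply by $\|x\|_P^{p-2}$. In the first term, use $\|x\|_P^{p-2}\le(\epsilon^{1/2}\|x\|)^{p-2}$. This gives (17).

Let $p>2$, so that $\nu>n^{p/2-1}r^{pL}$. We have $E[\omega_P^p]=\operatorname{tr}(P^{-1}\mathcal L(P))\le n\nu$. By Hölder's inequality,
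$$
\nu^{-1}x^T\mathcal L(P)x\le n^{1-2/p}\nu^{-2/p}E[\|\Phi x\|_P^p]^{2/p}\le r^{-2L}E[\|\Phi x\|_P^p]^{2/p}.
$$
Again (16) gives (17).

Now put $b_j:=E[\|x_{jL}\|_P^p]^{s/p}$. Apply (17) at $x_{jL}$ to the next independent block, and use Minkowski's inequality in $L^{p/s}$:
$$
b_j\le\epsilon^{s/2}E[\|x_{jL}\|^p]^{s/p}+r^{-sL}b_{j+1}.
$$
Since $r>\rho_p$ and $P\le I$, we have $r^{-sLj}b_j\to0$. Therefore
$$
\|x_0\|_P^s\le\epsilon^{s/2}\sum_{j\ge0}r^{-sLj}E[\|x_{jL}\|^p]^{s/p}\le C'\epsilon^{s/2}\|x_0\|^s,
$$
where $C'$ is independent of $\epsilon$ and $x_0$. For small $\epsilon$, this contradicts $\operatorname{tr}P=1$.

Part c) is proved in Section VI-A. The last assertion follows from a) and b) by taking $L$ large. ∎

### B. Relation to Earlier Results

*Second moment.* For $p=2$ and $L=1$, inequality (14) is $E[A_0^TPA_0]\le\lambda^2P$, and Theorem 4 recovers the Lyapunov criterion of [1]. Regularized fixed points such as (16) are a standard device of nonlinear Perron–Frobenius theory. They are used for the mean-square stabilizing rate in [15].

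*Morris's inequality.* Morris [8, Proposition 3.1] proved that $\inf_SE[\|SA_0S^{-1}\|^p]\le\max\{n^2,n^{1+p}\}\rho_p^p$, with the infimum over invertible $S$. Theorem 4 gives the optimal constant.

**Corollary 1.** Under Assumptions 1 and 2,
$$
\inf_SE\big[\|SA_0S^{-1}\|_F^p\big]\le\max\{n,n^{p/2}\}\,\rho_p^p .
$$
The constant is optimal, even if the Frobenius norm is replaced by the induced norm.

*Proof.* Take $L=1$ and $S=P^{1/2}$. Multiplying (14) by $P^{-1/2}$ on both sides and taking traces gives $E[\|SA_0S^{-1}\|_F^p]\le n\lambda^p/\beta$. Let $\lambda\downarrow n^\theta\rho_p$. Optimality is shown in Section VI-A. ∎

## V. Stabilization by State Feedback

### A. Stabilization Problem

For system (2), let $\rho_p^*$ be the infimum of all $\lambda>0$ such that, for some $a$, every $x_0$ starts a trajectory satisfying (3). Any deterministic measurable causal controller produces an adapted input. Hence $\rho_p^*$ is a lower bound for the rates of all such controllers, including nonlinear, dynamic and time-varying ones. We ask how closely it can be approached by a linear feedback $u_k=F_kx_k$ with a quadratic certificate.

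### B. Linear Gains with Finite Memory

**Theorem 5.** Let $p>0$, let Assumptions 1 and 2 hold, and let $\kappa$ be given by (9). For every $N\ge0$ and $\mu>\kappa^{1/(N+1)}\rho_p^*$, there are cyclic gains $F_k$ with memory $N$ whose closed loop has a cyclic Lyapunov sequence with memory $N$ and rate $\mu$, in the sense of (13). These properties of (2) are equivalent:

1. every $x_0$ starts a trajectory whose $p$th moments are finite and tend to zero;
2. $\rho_p^*<1$;
3. for some $N$, such gains and such a Lyapunov sequence exist with $\mu<1$.

*Proof.* The function $V$ is finite for every $\lambda>\rho_p^*$, so Proposition 1 gives the first assertion. Taking $N$ large yields 2⇒3. Iterating (13) yields 3⇒1, and Lemma 1 yields 1⇒2. ∎

For $N\ge1$, the gain needs measurements of the last $N$ samples of $\xi$. For $N=0$, both $F$ and $P$ are constant. Thus, for $p\ge1$, a static gain achieves quadratic stability whenever $\rho_p^*<n^{-\theta}$. For $p=2$, this recovers the familiar sufficiency of static linear feedback from linear-quadratic theory; see [16]. For $p\ge1$, $p\ne2$ and $n=d^{N+1}$, Theorem 2 with $B=0$ shows that the factor in Theorem 5 is optimal.

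## VI. Examples Establishing Sharpness

### A. A Rank-One System

Fix $d\ge1$ and put $K:=d^{p\theta}$. Let $i$ be uniform on $\{1,\ldots,d\}$, and let $H:=ve_i^T$, where

- $v=d^{1/p}e_i$ if $p\le2$;
- $v$ is uniform on $\{-1,1\}^d$ and independent of $i$ if $p>2$.

Write $|z|_p^p:=\sum_j|z_j|^p$. In both cases $|v|_p^p=d$, so
$$
E\big[|Hz|_p^p\big]=|z|_p^p . \tag{18}
$$
For a positive, finitely valued random variable $f$, define
$$
\mathcal M[f]:=\begin{cases}\exp E[\log f]&(p\le2),\\ E[f^{2/p}]^{p/2}&(p>2).\end{cases}
$$
This is a power mean of order less than one. It is monotone, homogeneous, superadditive and at most $E[f]$. It can be evaluated successively over independent variables.

**Lemma 5.** Let $Q\in{\bf S}_+^{d\times d}$ and $f=f(v,i)>0$. If $E[f|z_i|^p]\le\|z\|_Q^p$ for all $z$, then $\mathcal M[\|v\|_Q^p]\ge K\mathcal M[f]$.

*Proof.* Let $p\le2$. Over all sign choices in $z_j=\pm Q_{jj}^{-1/2}$, the average of $\|z\|_Q^2$ is $d$. Choose signs with $\|z\|_Q^2\le d$. Since $\|v\|_Q^p=dQ_{ii}^{p/2}$,
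$$
d^{p/2}\ge d\,E\big[f/\|v\|_Q^p\big]\ge d\,\mathcal M[f]\big/\mathcal M[\|v\|_Q^p].
$$

Let $p>2$. Taking $z=e_j$ and using Jensen's inequality gives $Q_{jj}\ge d^{-2/p}E[f^{2/p}\mid i=j]$. Summing over $j$ gives $E[\|v\|_Q^2]=\operatorname{tr}Q\ge d^{1-2/p}E[f^{2/p}]$. Raise this to the power $p/2$. ∎

*Proof of Theorem 4 c) and of optimality in Corollary 1.* Take $n=d$, and let the $A_k$ be independent copies of $H$. By (18), $\rho_p=1$.

If $p\le2$, then $\Phi=d^{L/p}e_je_j^T$ with probability $d^{-L}$ for each $j$, and $\Phi=0$ otherwise. If $p>2$, then $\Phi$ is a copy of $H$ up to sign. In both cases $E[\|\Phi z\|_P^p]=E[\|v\|_P^p|z_i|^p]$. If (14) holds, then (15) and Lemma 5 with $f=\lambda^{-pL}\|v\|_P^p$ give $\lambda^{pL}\ge K$. This is $\lambda\ge n^{\theta/L}$.

For the corollary, if $p\le2$, then $H$ has the eigenvalue $n^{1/p}$, so $\|SHS^{-1}\|^p\ge n$. If $p>2$ and $P=S^TS$, then
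$$
E[\|SHS^{-1}\|^2]=\operatorname{tr}(P)\operatorname{tr}(P^{-1})/n\ge n,
$$
so $E[\|SHS^{-1}\|^p]\ge n^{p/2}$. ∎

### B. A Delay Line Attaining the Bound

The next system stores each random vector for $N+1$ steps, one step longer than the Lyapunov matrix remembers it.

*Proof of Theorem 2 a).* Let $\xi_k=(v_k,i_k)$ be independent copies of $(v,i)$, and put $H_k=v_ke_{i_k}^T$. On $({\bf R}^d)^{\otimes(N+1)}$, define
$$
A_k(z^0\otimes z^1\otimes\cdots\otimes z^N):=z^1\otimes\cdots\otimes z^N\otimes H_kz^0 .
$$
This is $H_k\otimes I$ followed by a permutation of coordinates. Hence (18) gives $E[|A_kx|_p^p]=|x|_p^p$, and $\rho_p=1$.

Let $(P_k)$ be a Lyapunov sequence with memory $N$ and rate $\lambda$. For $k>N$, define $Q_k\in{\bf S}_+^{d\times d}$ and $f_k$ by
$$
\|z\|_{Q_k}:=\|z\otimes v_{k-N}\otimes\cdots\otimes v_{k-1}\|_{P_k},\qquad f_k:=\|v_{k-N-1}\|_{Q_k}^p .
$$
The matrix $Q_k$ depends only on $\xi_{k-N},\ldots,\xi_{k-1}$, and $f_{k+1}$ depends only on these variables and $\xi_k$. Freeze the former variables. Inequality (4) at $x=z\otimes v_{k-N}\otimes\cdots\otimes v_{k-1}$ becomes
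$$
E_k\big[f_{k+1}|z_{i_k}|^p\big]\le\lambda^p\|z\|_{Q_k}^p .
$$
Apply Lemma 5, and then take $\mathcal M$ over the frozen variables. Since $v_{k-N-1}$ is independent of $Q_k$, the result is
$$
\lambda^p\mathcal M[f_k]\ge K\mathcal M[f_{k+1}].
$$
The bound $P_k\ge c_1I$ keeps $\mathcal M[f_k]$ away from zero, so $\lambda^p\ge K$. Thus $q_{p,N}\ge d^\theta=n^{\theta/(N+1)}$, and (5) gives equality. ∎

### C. A System with Idle Periods

In a fixed dimension, long idle periods erase the memory instead.

*Proof of Theorem 2 b).* Take $d=n$. For $N=0$, the claim follows from a), because $W((K-1)/\mathrm e)\le\log K$.

Let $N\ge1$ and $\delta:=1/(N+1)$. With probability $1-\delta$, let $\xi_k$ take the value "idle", with $A_k=I$. Otherwise, let $\xi_k$ be a copy of $(v,i)$, with $A_k=ve_i^T$. By (18), $\rho_p=1$.

Consider a Lyapunov sequence with memory $N$ and rate $\lambda$. Necessarily $\lambda\ge1$. Put
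$$
b:=(1-\delta)\lambda^{-p},\qquad \pi_j:=\delta\lambda^{-p}b^{j-1},\qquad \sigma:=\sum_{j\ge1}\pi_j=\frac{\delta}{\lambda^p-1+\delta}.
$$
For $k\ge1$, let $g_k(v)$ be the minimum of $\|v\|_{P_k}^p$ over histories whose last sample is not idle and has vector $v$. The number $g_*:=\inf_k\mathcal M[g_k(v)]$ is positive and finite.

Starting from any history, iterate (4) along $J$ idle steps:
$$
\|z\|_{P_k}^p\ge\sum_{j=1}^J\pi_jE\big[g_{k+j}(v)|z_i|^p\big]+b^J\|z\|_{P_{k+J}}^p . \tag{19}
$$
Here $P_{k+J}$ is evaluated after those idle steps. For $k\ge N$, let $P_k^\circ$ be the value of $P_k$ when the last $N$ samples are idle. This matrix is deterministic because the memory is $N$. Drop the last term of (19), let $J\to\infty$, and apply Lemma 5 and superadditivity:
$$
\mathcal M\big[\|v\|_{P_k^\circ}^p\big]\ge K\sigma g_* . \tag{20}
$$

Next, use (19) with $J=N$ and $z=v'$, at a history attaining $g_k(v')$. The term $E[g_{k+j}(v)|v'_i|^p]$ equals $g_{k+j}(v')$ if $p<2$, and $E[g_{k+j}(v)]$ if $p>2$. In either case, its $\mathcal M$-mean over a copy $v'$ of $v$ is at least $g_*$. Taking this mean in (19) and using (20), we obtain
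$$
\mathcal M[g_k(v')]\ge\sigma(1-b^N)g_*+b^NK\sigma g_* .
$$
Taking the infimum over $k$ gives $1/\sigma\ge1+(K-1)b^N$. Therefore
$$
(\lambda^p-1)\lambda^{pN}\ge\delta(1-\delta)^N(K-1)\ge\frac{K-1}{\mathrm e\,(N+1)} .
$$
Put $\gamma:=p(N+1)\log\lambda$. The left side equals $(1-\lambda^{-p})\mathrm e^\gamma$, which is at most $\gamma\mathrm e^\gamma/(N+1)$. Hence $\gamma\ge W((K-1)/\mathrm e)$, as claimed. ∎

## VII. Conclusion

For i.i.d. coefficients with a finite $p$th moment, asymptotic and exponential stability in that moment are equivalent to quadratic stability with finite memory, for every $p>0$. Memory $N$ loses at most the factor $n^{|1/p-1/2|/(N+1)}$ in the rate. When $n\ge2$, the second moment is the only one for which a fixed memory loses nothing. We also obtained a necessary and sufficient multistep Lyapunov inequality, and versions of the equivalence for state feedback and for dependent processes.

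Three questions are left open. We have not determined the exact worst-case factor when $n$ is not an $(N+1)$th power. The factor $\mathrm e^{1/p}$ in the synthesis bound for $p<1$ is not claimed to be optimal. Finally, (14) is nonlinear in $P$ for $p\ne2$, and we have not analyzed the cost of solving it.
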